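# SHARP RATE CONDITIONS FOR SIEVE EMPIRICAL LIKELIHOOD WITH RANDOM SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many directions the sieve empirical likelihood tests of Adusumilli and Otsu can use before their normal limit under the null may fail. Consider $n$ i.i.d. random compact convex sets in $\mathbb R^d$, $d\ge2$, whose norm has a bounded moment of order $\xi>2$. Let $\phi_k$ be the smallest eigenvalue of the covariance matrix of the support function in $k\to\infty$ directions, and let $\kappa=\xi/(\xi-2)$. We replace their condition $(k^5\phi_k^{-6})^\kappa/n\to0$ by $(k/\phi_k)^\kappa k^\tau/n\to0$, where $\tau=\max\{0,\frac32-\kappa\frac{d+2}{d-1}\}$. For well separated directions, the new condition is also necessary for the limit to hold uniformly over distributions with bounded moments and a given eigenvalue bound. The exponent $\tau$ vanishes for $d\le7$, and for bounded sets it is positive whenever $d\ge8$. Much less can be gained for their penalized statistic with estimated nuisance parameters. Under fourth moments and a Hölder condition, $k^4\dot\phi_k^{-5}/n\to0$ suffices, where $\dot\phi_k$ is the eigenvalue adjusted for estimation. We give bounded examples in which the standardized statistic diverges under the null when this ratio diverges and $k=o(n)$.

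## 1. Introduction

Owen (1988) showed that empirical likelihood has a chi-square limit under a fixed number of moment restrictions. When the number $k$ of restrictions grows with the sample size $n$, the corresponding statement is that the statistic, centered at $k$ and divided by $\sqrt{2k}$, is asymptotically standard normal. Sufficient conditions have been given by Hjort, McKeague and van Keilegom (2009), Chen, Peng and Qin (2009), Peng and Schick (2013), and Shen and Xu (2026).

Adusumilli and Otsu (2014), hereafter AO, use this approach to test a hypothesis on the Aumann expectation of a random convex set. Their sieve statistic restricts the mean of the support function in $k$ directions. Nearby directions carry almost the same information, so the smallest covariance eigenvalue $\phi_k$ enters the theory. For sets with $\xi\ge4$ moments, Theorem 2 of AO gives the normal limit when $(k^5\phi_k^{-6})^{\xi/(\xi-2)}/n\to0$. Their Theorem 4 imposes the same type of condition on a penalized statistic that allows nuisance parameters. (Theorem numbers and conditions refer to the 2014 version.) This paper finds out how far these two conditions can be relaxed.

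Without nuisance parameters, the answer is the sample size

$$N(k,\varphi)=\Big(\frac k\varphi\Big)^{\kappa}k^{\tau},\qquad \kappa=\frac{\xi}{\xi-2},\qquad \tau=\max\Big\{0,\ \frac32-\kappa\,\frac{d+2}{d-1}\Big\},\tag{1}$$

where $\kappa=1$ for bounded sets. For $d\ge2$, $\xi>2$ and arbitrary directions, the normal limit holds if $N(k,\phi_k)/n\to0$. For separated directions this cannot be weakened in the worst case over distributions that vary with $n$. Even for a fixed distribution it cannot be weakened by a diverging factor.

Two different failures lie behind (1). In low dimensions the worst case is a single rare shape whose absence from the sample makes the restrictions infeasible. In high dimensions the worst case consists of about $k$ rare line segments, which together bias the statistic by more than $\sqrt k$. Convexity limits how many rare shapes are compatible with a given $\phi_k$. For bounded sets the second failure overtakes the first exactly when $d>7$.

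With nuisance parameters the conclusion is different. Under weaker smoothness assumptions than those of AO, the penalized statistic has a normal limit if $k^4\dot\phi_k^{-5}/n\to0$, and examples show that these exponents cannot be lowered. For one fixed bounded random set in the plane, AO's condition allows $k=o(n^{1/23})$, and the statistic breaks down beyond $k\asymp n^{1/19}$.

The closest general results do not give (1). The conditions of Peng and Schick (2013) entail $k=o(n^{1/2})$. For bounded sets, inserting the available bound on the standardized moments into their condition (B1) leads to $k^3\phi_k^{-1}/n\to0$. Shen and Xu (2026) reach $k=o((n/\log n)^{2/3})$, close to the parametric rate of Portnoy (1988). They require uniformly sub-Gaussian standardized moments, which bounded random sets need not have. The two failures themselves are familiar, as the convex hull problem (Tsao, 2004) and the Bartlett term (DiCiccio, Hall and Romano, 1991). Our contribution is to find exactly when convex sets can produce them, and to prove that nothing else goes wrong earlier. All results concern null distributions; we do not study power under the weaker conditions.

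Section 2 treats a known null set, with an example on interval outcomes. Section 3 treats nuisance parameters. The proofs are in the Appendix.

## 2. Prototype

Fix $d\ge2$. For a non-empty compact convex set $K\subset\mathbb R^d$, write $s(K,p)=\sup_{x\in K}\langle p,x\rangle$ and $\|K\|_H=\sup_{x\in K}\|x\|$. A sieve is a collection $p_1,\dots,p_k\in\mathbb S^{d-1}$. It may depend on $n$, and $k=k_n\to\infty$ throughout. Put

$$v(K)=(s(K,p_1),\dots,s(K,p_k))',$$

so that $\|v(K)\|\le\sqrt k\,\|K\|_H$. Minkowski addition is denoted by $\oplus$, the unit ball by $\mathbb B$, and the vector of ones by $\mathbf 1$.

Let $X_1,\dots,X_n$ be i.i.d. copies of a random compact convex set $X$. We work under $H_0:\mathbb E[X]=\Theta_0$, where $\mathbb E$ is the Aumann expectation. Then $m_k(X)=v(X)-v(\Theta_0)$ has mean zero. Define $V_k=\mathrm{Var}(m_k(X))$, $\phi_k=\lambda_{\min}(V_k)$, and

$$L_n=-2\log\max\Big\{\prod_{i=1}^n nw_i\ \Big|\ \sum_{i=1}^nw_im_k(X_i)=0,\ w_i\ge0,\ \sum_{i=1}^nw_i=1\Big\},\qquad T_n=\frac{L_n-k}{\sqrt{2k}},$$

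with $L_n=\infty$ if the restrictions are infeasible. The distribution of $X$ may depend on $n$ unless we say that it is fixed.

**Assumption M.** *For a given $\xi\in(2,\infty]$, the $L^\xi$ norm of $\|X\|_H$ is bounded uniformly in $n$.*

2.1. **Restrictions implied by convexity.** The following bound limits the share of the standardized variance that a rare event can carry.

**Proposition 1.** *Let $R=\|X\|_H$, and suppose $E[R^2]<\infty$ and $\phi_k>0$. Put $Y=V_k^{-1/2}m_k(X)$. There is a constant $C$, depending only on $d$, such that for every sieve and every event $A$,*

$$E[\|Y\|^2\mathbb I_A]\le C\Big\{\frac{k}{\phi_k}E[(R+E[R])^2\mathbb I_A]\Big\}^{\frac{d-1}{d+2}}.\tag{2}$$

*In particular, $\phi_k\le C\,E[R^2]\,k^{-3/(d-1)}$.*

Without convexity, (2) holds with exponent one. The smaller exponent is the source of the dependence on $d$ in (1). The last statement shows that $\phi_k$ decays at least polynomially for every sieve. Thus a logarithmic threshold of the kind suggested by AO, when imposed as $\phi_k\ge c/\log n$, allows only $k=O((\log n)^{(d-1)/3})$.

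2.2. **The rate condition.** We first give the sufficient condition.

**Theorem 1.** *Suppose that Assumption M holds, $\phi_k>0$, and $N(k,\phi_k)/n\to0$. Then under $H_0$, $T_n\xrightarrow{d}N(0,1)$.*

We have $\tau>0$ if and only if $d\ge8$ and $\xi>6(d-1)/(d-7)$. In all other cases, Theorem 1 replaces $k^5\phi_k^{-6}$ in AO's condition by $k\phi_k^{-1}$.

For the converse, call the sieves *separated* if, for some fixed $c_0>0$,

$$\min\{\|p_i-p_j\|,\|p_i+p_j\|\}\ge c_0k^{-1/(d-1)}\quad\text{for all }i\ne j.$$

An odd number of equally spaced directions in the plane is an example. In any dimension, one can divide the sphere into $k$ cells of equal area and diameter $O(k^{-1/(d-1)})$, and choose one point from each cell in turn. For small $c_0$ this can be done so as to give separated sieves that become dense. By Proposition 1, only eigenvalue bounds of order $O(k^{-3/(d-1)})$ need to be considered.

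**Theorem 2.** *Let $\xi\in(2,\infty]$, let the sieves be separated, and let $0<\varphi_n=O(k^{-3/(d-1)})$. The following hold under $H_0$.*

**(i):** *Suppose $N(k,\varphi_n)/n\not\to0$. For any $x\in\mathbb R$ and $\eta>0$, there is a sequence of distributions satisfying Assumption M, with $\phi_k\ge\varphi_n$ for all large $n$, such that $P\{T_n>x\}\ge1-\eta$ for infinitely many $n$.*

**(ii):** *Suppose $\limsup_nN(k,\varphi_n)/n=\infty$ and $\varphi_n=o(k^{-3/(d-1)})$. There are a fixed distribution satisfying Assumption M and a subsequence along which $\phi_k\ge\varphi_n$ and $T_n\xrightarrow{p}\infty$.*

Hence, for sieves and $\varphi_n$ as in Theorem 2, the normal limit holds for every sequence of distributions satisfying Assumption M and $\phi_k\ge\varphi_n$ *if and only if* $N(k,\varphi_n)/n\to0$. This is a worst-case statement. A particular distribution may tolerate more directions.

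2.3. **Example: Regression with interval outcomes.** The random set associated with linear prediction through the origin is $X=\{yx:y_L\le y\le y_U\}$, where $x\in\mathbb R^d$. Suppose that $(x,y_L,y_U)$ is bounded, that $x$ has a density bounded away from zero near the origin, and that the conditional covariance matrix of $(y_L,y_U)$ given $x$ is at least $\sigma^2I$ for some $\sigma>0$. Since

$$s(X,p)=\tfrac12(y_L+y_U)\,x'p+\tfrac12(y_U-y_L)\,|x'p|,$$

conditioning on $x$ gives $a'V_ka\ge\frac12\sigma^2E[(\sum_ja_j|x'p_j|)^2]$. For separated sieves, Lemma 2 in the Appendix and Proposition 1 then yield $\phi_k\asymp k^{-3/(d-1)}$. AO's condition becomes $k=o(n^{(d-1)/(5d+13)})$, whereas Theorem 1 allows

$$k=o\big(n^{\min\{(d-1)/(d+2),\,2/3\}}\big).$$

The exponents of $n$ compare as follows.

| $d$ | 2 | 3 | 4 | 7 | 10 |
|---|---|---|---|---|---|
| AO | 1/23 | 1/14 | 1/11 | 1/8 | 1/7 |
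| Theorem 1 | 1/4 | 2/5 | 1/2 | 2/3 | 2/3 |

## 3. Generalization: Nuisance parameters

Now let $H_0:\mathbb E[X]=\Theta_0(\nu)$, where $\nu=h(E[z])$ for a random vector $z$ of fixed dimension. The estimator is $\hat\nu=h(\bar z)$.

**Assumption N.** *The pairs $(X_i,z_i)$ are i.i.d., and $E[\|X\|_H^4+\|z\|^4]\le C$. On a ball of fixed radius about $E[z]$, each map $w\mapsto s(\Theta_0(h(w)),p)$ is differentiable, with gradient $J(p;w)$ satisfying*

$$\|J(p;E[z])\|\le C,\qquad\|J(p;w)-J(p;E[z])\|\le C\|w-E[z]\|^{1/2}.$$

*The constant $C$ does not depend on $p$ or $n$.*

The assumptions of Theorem 4 of AO, which use a Hölder exponent of at least $2/3$, imply Assumption N. Let $J$ and $\hat J$ be the matrices with rows $J(p_j;E[z])'$ and $J(p_j;\bar z)'$. Define

$$m_i=v(X_i)-v(\Theta_0(\hat\nu)),\qquad\hat m_i=m_i-\hat J(z_i-\bar z),\qquad\dot m_i=v(X_i)-v(\Theta_0(\nu))-J(z_i-E[z]).$$

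Let $\hat V_k=n^{-1}\sum_im_im_i'$, $\bar V_k=n^{-1}\sum_i\hat m_i\hat m_i'$, and $\dot V_k=\mathrm{Var}(\dot m_i)$. Write $\bar\phi_k=\lambda_{\min}(\bar V_k)$ and $\dot\phi_k=\lambda_{\min}(\dot V_k)$. The penalized statistic of AO is $L_n(\hat\nu)=\sup_{\gamma\in\Gamma_n}G_n(\gamma)$, where

$$G_n(\gamma)=2\sum_{i=1}^n\log(1+\gamma'm_i)-n\gamma'(\bar V_k-\hat V_k)\gamma,\qquad\Gamma_n=\{\gamma:\|\gamma\|\le C_0\bar\phi_k^{-3/2}\sqrt{k/n}\}.$$

Here $C_0>0$ is any fixed constant. We set $G_n=-\infty$ where a logarithm is undefined, and $\Gamma_n=\mathbb R^k$ if $\bar\phi_k=0$. Let $T_n(\hat\nu)=(L_n(\hat\nu)-k)/\sqrt{2k}$.

**Theorem 3.** *Suppose that Assumption N holds, $\dot\phi_k>0$, and $k^4\dot\phi_k^{-5}/n\to0$. Then under $H_0$, $T_n(\hat\nu)\xrightarrow{d}N(0,1)$.*

3.1. **Example: Dilation by a random radius.** Let $z$ be Bernoulli with mean $1/4$, independent of a bounded random convex set $X^0$. Consider

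$$X=X^0\oplus z\mathbb B,\qquad\Theta_0(\nu)=\mathbb E[X^0]\oplus\nu\mathbb B,\qquad\nu=E[z].\tag{3}$$

The null hypothesis and Assumption N hold, and the support function is linear in $\nu$. Even in this model, Theorem 3 gives the right rate.

**Theorem 4.** *Consider model (3), and suppose $k=o(n)$.*

**(i):** *Let $d=2$, with equally spaced directions. For each $\beta\ge3$, there is a fixed bounded $X^0$ with $\dot\phi_k\asymp k^{-\beta}$ such that*

$$T_n(\hat\nu)\xrightarrow{d}N(0,1)\ \text{ if }k^{4+5\beta}/n\to0,\qquad T_n(\hat\nu)\xrightarrow{p}\infty\ \text{ if }k^{4+5\beta}/n\to\infty.$$

**(ii):** *Let $d\ge2$, with separated sieves. Suppose $0<\varphi_n=O(k^{-3/(d-1)})$ and $k^4\varphi_n^{-5}/n\to\infty$. There is a uniformly bounded sequence of random sets $X^0$ with $\dot\phi_k=\varphi_n$ for all large $n$ and $T_n(\hat\nu)\xrightarrow{p}\infty$.*

**Remark 1.** The penalty removes the variance of $z$ from the quadratic part of $G_n$, but leaves the skewness of $z$ in the cubic part. When $k^4\dot\phi_k^{-5}/n\to\infty$, the cubic part dominates somewhere in $\Gamma_n$. The loss is therefore due to the criterion rather than to the estimation of $\nu$. Indeed, in model (3), ordinary empirical likelihood applied to the $\hat m_i$ equals $L_n$ for the sets $X_i^0$. In Part (i) with $\beta=3$, Theorem 1 gives its normal limit for $k=o(n^{1/4})$, against $k=o(n^{1/19})$ for $L_n(\hat\nu)$.

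**Remark 2.** Under their rate condition, AO show that $L_n(\hat\nu)$ is also the local maximum of $G_n$ nearest the origin. Theorems 3 and 4 concern the supremum over $\Gamma_n$. We make no claim about that local maximum outside their range.

## Appendix A. Mathematical Appendix

Write $D=d-1$. The positive constants $c$ and $C$ do not depend on $n$, matrix norms are operator norms, and w.p.a.1 means with probability approaching one. Besides the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), we use four known results.

- **(R)** For independent centered vectors $U_i$ in a Hilbert space and $r\ge2$, $E\|\sum U_i\|^r\le C_r\{(\sum E\|U_i\|^2)^{r/2}+\sum E\|U_i\|^r\}$ (Rosenthal's inequality; see Pinelis, 1994).
- **(K)** For symmetric matrices $H_i$, independent random signs $\epsilon_i$, and an integer $q\ge1$, $E\,\mathrm{tr}(\sum\epsilon_iH_i)^{2q}\le C_q\,\mathrm{tr}(\sum H_i^2)^q$ (Lust-Piquard, 1986).
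- **(ES)** If $\Phi$ is a square integrable function of independent variables and $\Phi_i$ does not depend on the $i$-th variable, then $\mathrm{Var}(\Phi)\le\sum_iE[(\Phi-\Phi_i)^2]$ (the Efron–Stein inequality; see Boucheron, Lugosi and Massart, 2013, Theorem 3.1).
- **(BSS)** If finitely many vectors satisfy $\sum y_ay_a'=I$ on $\mathbb R^r$ and $\theta>1$, there are $s_a\ge0$, at most $\lceil\theta r\rceil$ of them nonzero, with $I\preceq\sum s_ay_ay_a'\preceq\big(\frac{\sqrt\theta+1}{\sqrt\theta-1}\big)^2I$ (Batson, Spielman and Srivastava, 2012, Theorem 3.1).

### A.1. Proof of Proposition 1.

We first show that for each $\delta\in(0,1]$ there is a non-random subspace $U\subset\mathbb R^k$ with

$$\dim U\le C\delta^{-D},\qquad E[\mathrm{dist}(v(X),U)^2\mathbb I_A]\le2k\delta^3a,\quad\text{where }a=E[R^2\mathbb I_A].\tag{4}$$

For related width estimates in $L^1$, see Konovalov and Maiorov (2010). To cover arbitrary directions, we apply the enclosing-sphere device of Dudley (1974) and Bronshtein and Ivanov (1975) to a weighted mean of $X$.

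We may assume $a>0$. Choose measurable points $x_j\in X$ with $\langle x_j,p_j\rangle=s(X,p_j)$, and put $y_j=E[Rx_j\mathbb I_A]/a$. Then $\|y_j\|\le1$ and $\langle y_j-y_i,p_j\rangle\ge0$ for all $i,j$. Choose $t_j\ge1$ such that $u_j=y_j+t_jp_j$ has norm 2. Expanding the inner products gives

$$\langle u_i-u_j,y_i-y_j\rangle\ge\|y_i-y_j\|^2,\qquad\langle u_i-u_j,p_i-p_j\rangle\ge\tfrac12(t_i+t_j)\|p_i-p_j\|^2.$$

Thus $\|y_i-y_j\|$ and $\|p_i-p_j\|$ are both at most $\|u_i-u_j\|$.

Partition the sphere of radius 2 into at most $C\delta^{-D}$ cells of diameter at most $\delta$. Group the indices $j$ by the cell containing $u_j$, and choose one representative in each group. Let $U$ consist of the vectors $(\langle b_j,p_j\rangle)_{j\le k}$ for which $b_j\in\mathbb R^d$ is constant within groups.

If $i$ represents the group of $j$, approximate $s(X,p_j)$ by $\langle x_i,p_j\rangle$. The error $e_j=\langle x_j-x_i,p_j\rangle$ satisfies

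$$0\le e_j\le\langle x_j-x_i,p_j-p_i\rangle\le2R\delta.$$

Therefore

$$E[e_j^2\mathbb I_A]\le2\delta E[R\langle x_j-x_i,p_j-p_i\rangle\mathbb I_A]=2\delta a\langle y_j-y_i,p_j-p_i\rangle\le2a\delta^3,$$

which proves (4).

Enlarge $U$ to contain $v(\Theta_0)$, and let $\Pi$ be the orthogonal projection onto $V_k^{-1/2}U$. Then $E\|\Pi Y\|^2=\dim U$ and $\|(I-\Pi)Y\|^2\le\phi_k^{-1}\mathrm{dist}(v(X),U)^2$. With $b$ denoting the quantity in braces in (2), we obtain

$$E[\|Y\|^2\mathbb I_A]\le C\delta^{-D}+2b\delta^3.$$

If $b\ge1$, take $\delta=b^{-1/(D+3)}$. If $b<1$, use the direct bound $E[\|Y\|^2\mathbb I_A]\le b$. This proves (2). The last claim follows by taking $A$ to be the whole space, since $E\|Y\|^2=k$. ∎

### A.2. An auxiliary expansion.

**Lemma 1.** *For each $n$, let $Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R^k$, with $k\to\infty$, $E[Z_1]=0$ and $nE[Z_1Z_1']=I$. Let $L$ be minus twice the log empirical likelihood ratio for mean zero. Put*

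$$S=\sum_iZ_i,\qquad\ell_i=\|Z_i\|^2,\qquad\Lambda=nE[\ell_1^2],\qquad\Lambda_3=n^2E[(Z_1'Z_2)^3].$$

**(i):** *If $\Lambda=o(k)$, then $(\|S\|^2-k)/\sqrt{2k}\xrightarrow{d}N(0,1)$.*

**(ii):** *If $\ell_1\le4$ a.s. and $nE[\ell_1^q]\to0$ for a fixed integer $q\ge2$, then $L=\|S\|^2+O_p(\Lambda+\sqrt\Lambda)$.*

**(iii):** *If the conditions of (ii) hold and $\bar\ell=\operatorname{ess\,sup}\ell_1\to0$, then*

$$L\ge\|S\|^2+\tfrac23\Lambda_3-\tfrac12\Lambda+o_p(\Lambda)+O_p(\sqrt\Lambda).$$

*Proof of (i).* Let $S_j=Z_1+\dots+Z_j$. Then

$$\|S\|^2-k=\sum_i(\ell_i-E[\ell_i])+2\sum_jZ_j'S_{j-1}.$$

The first sum has variance at most $\Lambda=o(k)$. The terms $Z_j'S_{j-1}$ are martingale differences. Conditioning on $Z_j$ shows that their fourth moments sum to at most $3\Lambda+\Lambda^2=o(k^2)$. Their conditional variances sum to $n^{-1}\sum_j\|S_{j-1}\|^2$. This has mean $k(n-1)/(2n)$, and variance at most $\max_j\mathrm{Var}(\|S_j\|^2)\le\Lambda+2k$. The martingale central limit theorem gives the claim.

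*Proof of (ii) and (iii).* Note that $\Lambda\ge k^2/n$ and $\bar\ell\ge k/n$.

*Step 1: moment bounds.* Put $A_i=Z_iZ_i'-I/n$. For an index set $\mathcal I$, let $S_{\mathcal I}$, $W_{\mathcal I}$ and $A_{\mathcal I}$ be the sums of $Z_i$, $Z_iZ_i'$ and $A_i$ over $\mathcal I$. For non-random $a$ and fixed $r\ge2$, we have $nE|a'Z_1|^r\le C\|a\|^r$. Hence (R) gives

$$E|a'S_{\mathcal I}|^r+E\|A_{\mathcal I}a\|^r\le C\|a\|^r.\tag{5}$$

If $\mathcal I$ and $\mathcal J$ are disjoint, conditioning on $A_{\mathcal I}$ shows that $g=A_{\mathcal I}S_{\mathcal J}$ satisfies

$$E|a'g|^r\le C\|a\|^r,\qquad E\|g\|^2\le C\Lambda,\tag{6}$$

where the second bound uses $E\,\mathrm{tr}A_{\mathcal I}^2\le\Lambda$. The sum of $A_iZ_j$ over distinct $i,j\in\mathcal I$ is four times the average of $A_{\mathcal J}S_{\mathcal I\setminus\mathcal J}$ over all $\mathcal J\subset\mathcal I$. So it also satisfies (6).

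Next we use the argument of Rudelson (1999) with a fixed exponent. The Schatten $q$-norm of $\sum_{\mathcal I}\ell_iZ_iZ_i'$ is at most $\|W_{\mathcal I}\|(\sum_i\ell_i^q)^{1/q}$. Symmetrization and (K) therefore give

$$E\|A_{\mathcal I}\|^2\le CE\Big[\|W_{\mathcal I}\|\Big(\sum_i\ell_i^q\Big)^{1/q}\Big]\le C(E\|W_{\mathcal I}\|^2)^{1/2}(nE[\ell_1^q])^{1/q}.$$

Since $\|W_{\mathcal I}\|\le1+\|A_{\mathcal I}\|$, it follows that, uniformly in $\mathcal I$,

$$E\|A_{\mathcal I}\|^2\to0,\qquad E\|W_{\mathcal I}\|^2\le C.\tag{7}$$

Finally, put $x_i=Z_i'S$ and $u_i=x_i-\ell_i$. By (5), $E[|x_i|^r+|u_i|^r\mid Z_i]\le C\ell_i^{r/2}$. Taking $r=2q$ and $r=4$ yields

$$\max_i(|x_i|+|u_i|)=o_p(1),\qquad\sum_i(x_i^4+u_i^4)=O_p(\Lambda).\tag{8}$$

*Step 2: feasible weights.* We show that $F=2\sum_i\log(1+x_i)$ satisfies, w.p.a.1,

$$0\le L-F=O_p(\Lambda).\tag{9}$$

The first inequality is weak duality. For the upper bound, let

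$$g=\sum_{i\ne j}A_iZ_j=\sum_iu_iZ_i-(1-1/n)S.$$

Split the sample into three blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of nearly equal size, and split $g$ according to the blocks containing $i$ and $j$. Each piece involves at most two blocks. Hence $g=g_1+g_2+g_3$, where $g_b$ satisfies (6) and is independent of block $b$.

By (7), $W_{\mathcal I_b}\succeq I/4$ w.p.a.1. For $i\in\mathcal I_b$, put $\delta_i=Z_i'W_{\mathcal I_b}^{-1}g_b$ on this event and $\delta_i=0$ otherwise. Conditioning on block $b$ and using (6) gives $E[\delta_i^{2q}]\le CE[\ell_1^q]$, so $\max_i|\delta_i|=o_p(1)$. Also $\sum_i\delta_i^2\le4\sum_b\|g_b\|^2=O_p(\Lambda)$, and $\sum_i\delta_iZ_i=g$ w.p.a.1.

Let $c_n=n/(n-1)$. The weights $w_i=1-c_n(u_i-\delta_i)$ are then positive and satisfy $\sum_iw_iZ_i=0$ w.p.a.1. Put $\psi(w)=w-1-\log w$. Normalizing the weights and using $\log t\le t-1$ gives $L\le2\sum_i\psi(w_i)$. Since $\sum_iw_ix_i=0$,

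$$L-F\le2\sum_i\psi(w_i(1+x_i)).$$

Now

$$w_i(1+x_i)-1=\ell_i-\frac{u_i}{n-1}+c_n\delta_i(1+x_i)-c_nx_iu_i.$$

These quantities are uniformly $o_p(1)$, and their squares sum to $O_p(\Lambda)$. As $\psi(1+t)\le t^2$ near zero, (9) follows.

Let $f(x)=x-x^2+\frac23x^3-\frac12x^4$ and $\Phi=\sum_if(x_i)$. Since $\sum_ix_i=\|S\|^2$, a Taylor expansion and (8) give

$$F=\|S\|^2+\Phi+o_p(\Lambda).\tag{10}$$

*Step 3: the mean of $\Phi$.* Put $t=Z_1'Z_2$. From $|t|\le(\ell_1+\ell_2)/2$ we get $n^2E|t|^3\le n^2E[\ell_1t^2]=\Lambda$, and hence $n^2E[t^4]\le\bar\ell\Lambda$. Given $Z_1$, the first four moments of $u_1$ are

$$0,\qquad\frac{n-1}{n}\ell_1,\qquad(n-1)E[t^3|Z_1],\qquad(n-1)E[t^4|Z_1]+\frac{3(n-1)(n-2)}{n^2}\ell_1^2.$$

Expand the powers of $x_1=\ell_1+u_1$. Up to errors $O((\bar\ell+k^{-1})\Lambda)$, the quantities $nE[x_1-x_1^2]$, $nE[x_1^3]$ and $nE[x_1^4]$ equal $-\Lambda$, $3\Lambda+\Lambda_3$ and $3\Lambda$. Thus

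$$E[\Phi]=\tfrac23\Lambda_3-\tfrac12\Lambda+O((\bar\ell+k^{-1})\Lambda),\qquad|\Lambda_3|\le\Lambda.\tag{11}$$

*Step 4: the variance of $\Phi$.* Let $S^-$, $W^-$, $g^-$ and $\Phi^-$ be the versions of $S$, $\sum_iZ_iZ_i'$, $g$ and $\Phi$ that omit $Z_n$. For $i<n$ put $y_i=Z_i'S^-$ and $t_i=Z_i'Z_n$. Expanding $f(y_i+t_i)$ about $y_i$ gives $\Phi-\Phi^-=2Z_n'b+e$, where

$$b=(I-W^-)S^-+\sum_{i<n}(y_i^2-y_i^3)Z_i=\frac2nS^--g^-+\sum_{i<n}(y_i^2-y_i^3-\ell_i)Z_i,$$

$$|e|\le C\Big\{\ell_n+x_n^2+x_n^4+\sum_{i<n}t_i^2(1+y_i^2)\Big\}.$$

The last sum in $b$ has squared norm at most $\|W^-\|\sum_i(y_i^2-y_i^3-\ell_i)^2$. Given $Z_i$, the Cauchy–Schwarz inequality, (5) and (7) bound the expectation of the $i$-th term by $C\ell_i^2$. Together with (6), this gives $nE[(Z_n'b)^2]=E\|b\|^2\le C\Lambda$.

By (5), $E[(1+y_i^2)(1+y_j^2)\mid Z_i,Z_j,Z_n]\le C$. Moreover, $\sum_{i<n}t_i^2\le\ell_n\|W^-\|$. Hence $nE[e^2]\le C\Lambda$.

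Now (ES) yields $\mathrm{Var}(\Phi)\le C\Lambda$. Combining this with (9)–(11) proves (ii) and (iii). ∎

### A.3. Proof of Theorem 1.

Put $B=(k/\phi_k)^\kappa$, so that $B/n\to0$. Let

$$\alpha=\frac{d-1}{\kappa(d+2)},\qquad\rho=\frac{\alpha}{1-\alpha},\qquad H(t)=E[\|Y\|^2\mathbb I\{\|Y\|^2>t\}].$$

Apply (2) to $A=\{\|Y\|^2>t\}$. Hölder's inequality gives $E[(R+E[R])^2\mathbb I_A]\le CP(A)^{1/\kappa}$, and $P(A)\le H(t)/t$. Thus $H(t)\le C(BH(t)/t)^\alpha$, and so

$$H(t)\le\min\{k,\ C(B/t)^\rho\}.$$

Let $Z=Y/\sqrt n$ and $\ell=\|Z\|^2$. For a fixed integer $q>\rho+1$,

$$nE[\ell\min(\ell,1)^{q-1}]=\frac{q-1}{n^{q-1}}\int_0^nt^{q-2}H(t)\,dt\le C(B/n)^\rho\to0.\tag{12}$$

Put $\sigma=\max(\rho,2)$, so that $1-1/\sigma=1/2+\tau$. We have $H(t)\le\min\{k,C(B/t)^\sigma\}$ for $t\le B$, and $H(t)\le C$ for $t>B$. Splitting the integral at $Bk^{-1/\sigma}$ and at $B$ gives

$$nE[\ell\min(\ell,1)]=\frac1n\int_0^nH(t)\,dt\le C+\frac{CBk^{1/2+\tau}}n=o(\sqrt k).\tag{13}$$

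It remains to truncate. Let $\epsilon_n=H(n)\to0$ and $\mu=E[Z\mathbb I\{\ell\le1\}]$. Then $nP\{\ell>1\}\le\epsilon_n$ and $n\|\mu\|\le\epsilon_n$. Using independent randomization, let $Z_i^*=-\mu/\|\mu\|$ with probability $\|\mu\|/(1+\|\mu\|)$, and let $Z_i^*=Z_i\mathbb I\{\ell_i\le1\}$ otherwise.

The $Z_i^*$ have mean zero and norm at most one, and w.p.a.1 they all coincide with the $Z_i$. The matrix $\Sigma=nE[Z_1^*Z_1^{*\prime}]$ satisfies $\|\Sigma-I\|\le3\epsilon_n$. By (12) and (13), the vectors $\Sigma^{-1/2}Z_i^*$ satisfy the conditions of Lemma 1 (i) and (ii), with $\Lambda=o(\sqrt k)$. Empirical likelihood is invariant under invertible linear maps, so the theorem follows. ∎

### A.4. Proof of Theorem 2.

We first construct a well-conditioned distribution on only slightly more than $k$ segments.

**Lemma 2.** *Let the sieves be separated, and let $u$ be uniform on $\mathbb S^{d-1}$. Then $E[v([-u,u])v([-u,u])']\succeq ck^{-3/D}I$. For large $k$, there are segments $K_a=[-u_a,u_a]$ with $\|u_a\|=1$, and probabilities $\mu_a$, $a=1,\dots,M$, such that*

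$$k\le M\le1.02k,\qquad\mu_a\ge\frac1{2M},\qquad\sum_a\mu_av(K_a)v(K_a)'\succeq ck^{-3/D}I.$$

*Proof.* We combine a power series with diagonal dominance, as is done for neural network kernels (Nguyen, Mondelli and Montúfar, 2021; Becchetti, Russo and Skorupinski, 2026). With $t=\langle p_i,p_j\rangle$,

$$E[|u'p_i||u'p_j|]=\frac2{\pi d}\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{l\ge0}b_lt^{2l}.$$

The expression in parentheses has second derivative $(1-t^2)^{-1/2}$, so $b_l>0$ and $b_l\asymp l^{-5/2}$.

Each matrix $(\langle p_i,p_j\rangle^{2l})_{i,j}$ is positive semi-definite with unit diagonal. Its entries are at most $\exp(-l\varrho_{ij}^2)$, where $\varrho_{ij}=\min_\pm\|p_i\pm p_j\|$. By separation, for $r\ge1$ at most $Cr^D$ indices $j$ have $\varrho_{ij}\le rc_0k^{-1/D}$. Hence, for $l\ge C_1k^{2/D}$ with $C_1$ large, the off-diagonal row sums are at most $1/2$, and the matrix is at least $I/2$. Summing $b_l/2$ over these $l$ proves the first claim.

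By Carathéodory's theorem, the second moment matrix of $(1,v([-u,u])')'$ is attained by a finitely supported distribution of $u$. Standardize on the range of this matrix and apply (BSS) with $\theta=1.01$. We obtain weights on $M\le\lceil1.01(k+1)\rceil$ segments that retain the lower bound. The first coordinate shows that their total is bounded by a constant. Normalize these weights and average them with the uniform weights. Finally, $M\ge k$ because the resulting matrix has rank $k$. ∎

The next lemma gives the two failures. The background distribution $P_0$ is needed for Part (ii) of the theorem.

**Lemma 3.** *Let the sieves be separated. Fix a finitely supported distribution $P_0$ and $\epsilon\in(0,1/2]$, and let $\pi_n\in(0,1/2]$. For each of (a) and (b), there are finitely supported distributions $Q_n$, under which $\|X\|_H$ has $L^\xi$ norm at most 5, such that $P_n=(1-\epsilon)P_0+\epsilon Q_n$ has the stated properties for large $n$.*

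**(a):** *Along a further subsequence of any given subsequence,*

$$\phi_k\ge c\min\{k^{-3/D},k\pi_n^{1/\kappa}\},\qquad P\{L_n=\infty\}\ge1-n\pi_n.$$

**(b):** *$\phi_k\ge c\pi_n^{1/\kappa}k^{-3/D}$. If also $k^{1+\delta}\le n\pi_n\le k^{3/2}$ for a fixed $\delta>0$, then w.p.a.1*

$$T_n\ge T_n^0+\frac{k^{3/2}}{20n\pi_n},\qquad\text{where }T_n^0\xrightarrow{d}N(0,1).$$

In both parts put $R_n=\pi_n^{-1/\xi}$, so that $\pi_nR_n^2=\pi_n^{1/\kappa}$. We bound variances by pairing masses: two values $\zeta_1,\zeta_2$ that each carry mass $\theta$ contribute at least $\theta(\zeta_1-\zeta_2)^2/2$ to a variance.

*Proof of (a).* Let $U\subset\mathbb R^k$ be spanned by $\mathbf1$ and the vectors $v(K)$ for the atoms $K$ of $P_0$. Its dimension is at most a fixed number $r$. Pass to a subsequence along which the uniform distribution on the sieve converges weakly. By separation the limit has no atoms, so there are $r+1$ polynomials that are orthonormal with respect to it.

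The vectors of their values on the sieve, divided by $\sqrt k$, have Gram matrix tending to $I$. Hence, for each large $n$, one of these polynomials, say $\chi$, has a value vector $\chi_k$ with $\mathrm{dist}(\chi_k,U)\ge c\sqrt k$. Multiply all $r+1$ polynomials by a small constant. Then $|\chi|\le1$, and $1+t\chi$ is the support function of a convex body $\mathbb B_t$ for $|t|\le1$, because its homogeneous extension has a positive semi-definite Hessian away from the origin.

Choose $w\perp U$ with $w'\chi_k=1$ and $\|w\|\le C/\sqrt k$. The numbers $t_a=w'v(K_a)$ are bounded. Fix $c_1\in(0,1]$ with $c_1|t_a|\le1$, and put $K_a^*=c_1K_a\oplus\mathbb B_{-c_1t_a}$. Then

$$v(K_a^*)=\mathbf1+c_1\{v(K_a)-t_a\chi_k\},\qquad w'v(K_a^*)=0.$$

Let $Q_n$ give mass $\mu_a/4$ to $K_a^*$, mass $\pi_n/2$ to each of $R_n\mathbb B$ and $R_n\mathbb B_1$, and the remaining mass to $\mathbb B$. The moment bound holds because $\|K_a^*\|_H\le3$ and $\|\mathbb B_1\|_H\le2$.

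Pair each $K_a^*$ with an equal share of the mass of $\mathbb B$, and pair $R_n\mathbb B_1$ with $R_n\mathbb B$. For any $y\in\mathbb R^k$, let $y_0=(y'\chi_k)w$. By Lemma 2,

$$y'V_ky\ge c\sum_a\mu_a\{(y-y_0)'v(K_a)\}^2+c\pi_n^{1/\kappa}(y'\chi_k)^2\ge ck^{-3/D}\|y-y_0\|^2+ck\pi_n^{1/\kappa}\|y_0\|^2.$$

This gives the eigenvalue bound.

Finally, $w'v(X)$ vanishes at every atom except $R_n\mathbb B_1$, where it is positive. If that atom is not sampled, then $w'm_k(X_i)<0$ for all $i$, and $L_n=\infty$. This happens with probability at least $1-n\pi_n$.

*Proof of (b).* Let $Q_n$ give mass $\pi_n\mu_a$ to $R_nK_a$ and mass $1-\pi_n$ to $\{0\}$. Pairing the segments with $\{0\}$ and using Lemma 2 gives the eigenvalue bound.

Regard $P_n$ as a distribution on $M+r$ labelled atoms, where $r$ is fixed. Denote their masses by $\omega_a$ and their standardized moment vectors by $Y_a$. With $\bar\pi=\epsilon\pi_n$, we have for large $n$

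$$\min_a\omega_a\ge\frac{\bar\pi}{2M},\qquad\sum_a\frac1{\omega_a}\ge\frac{M^2}{\bar\pi}.$$

The matrix with entries $\Pi_{ab}=\sqrt{\omega_a\omega_b}\,Y_a'Y_b$ is an orthogonal projection of rank $k$. Apply Lemma 1 to $Z=Y/\sqrt n$. Since $\Pi_{aa}\le1$,

$$\bar\ell\le\frac{2M}{n\bar\pi}=O(k^{-\delta}),\qquad\Lambda\le k\bar\ell=o(k),\qquad nE[\ell_1^q]\le k\bar\ell^{\,q-1}\to0$$

for a sufficiently large fixed $q$. So all parts of the lemma apply. Moreover,

$$n\Lambda=\sum_a\frac{\Pi_{aa}^2}{\omega_a},\qquad n\Lambda_3=\sum_{a,b}\frac{\Pi_{ab}^3}{\sqrt{\omega_a\omega_b}}.$$

For the diagonal terms, use $\frac23t^3-\frac12t^2\ge\frac16-(1-t)$ on $[0,1]$. For the other terms, use

$$\sum_{a\ne b}|\Pi_{ab}|^3\le\sum_a\Pi_{aa}(1-\Pi_{aa})\le\sum_a(1-\Pi_{aa})=M+r-k.$$

For large $n$, $M+r-k\le M/40$. Therefore

$$n\Big(\frac23\Lambda_3-\frac12\Lambda\Big)\ge\frac{M^2}{6\bar\pi}-\frac53\cdot\frac{2M}{\bar\pi}\cdot\frac M{40}=\frac{M^2}{12\bar\pi}.$$

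Since $\Lambda\le2M^2/(n\bar\pi)$ and $M^2/(n\bar\pi)\to\infty$, Lemma 1 (iii) gives $L_n\ge\|S\|^2+k^2/(13n\pi_n)$ w.p.a.1. Take $T_n^0=(\|S\|^2-k)/\sqrt{2k}$ and use Lemma 1 (i). ∎

We now prove Theorem 2. Put $B_n=(k/\varphi_n)^\kappa$, $N_n=N(k,\varphi_n)$, and $\lambda_n=\varphi_nk^{3/D}=O(1)$. Work along a subsequence on which $N_n/n$ is bounded away from zero for Part (i), or diverges for Part (ii). Fix $t\in(0,1/2]$. After passing to a further subsequence, one of two cases holds.

*Case 1: $\tau=0$ or $B_n/n\to\infty$.* Apply Lemma 3 (a) with $\pi_n=t/n$. Then

$$\phi_k/\varphi_n\ge c\min\{\lambda_n^{-1},(B_n/n)^{1/\kappa}\},\qquad P\{T_n=\infty\}\ge1-t.$$

*Case 2: $\tau>0$ and $B_n=O(n)$.* Here $N_n=k^{3/2}\lambda_n^{-\kappa}$ and $n\ge cB_n\ge ck^{1+3/D}$. Thus Lemma 3 (b) applies with $\pi_n=t\min\{1,k^{3/2}/n\}$, and

$$\phi_k/\varphi_n\ge c\min\{\lambda_n^{-1},(N_n/n)^{1/\kappa}\},\qquad T_n\ge T_n^0+\frac1{20t}\quad\text{w.p.a.1}.$$

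In either case, given $x$ and $\eta$, a small $t$ ensures $P\{T_n>x\}>1-\eta$ eventually along the subsequence. The ratio $\phi_k/\varphi_n$ is bounded away from zero under the assumptions of Part (i), and diverges under those of Part (ii). This holds for every fixed $P_0$ and $\epsilon$.

*Proof of (i).* Let $P_0$ be the point mass at $\{0\}$ and let $\epsilon=1/2$. Off the subsequence, use the distribution of Lemma 3 (b) with $\pi_n=1/2$. Then $\phi_k\ge c\varphi_n$ for all large $n$. Multiplying $X$ by $c^{-1/2}$ gives $\phi_k\ge\varphi_n$, preserves Assumption M, and leaves $L_n$ unchanged.

*Proof of (ii).* Start from the point mass $P^{(0)}$ at $\{0\}$. Given $P^{(j-1)}$ and any $\epsilon_j\in(0,1/2]$, the construction above provides $n_j>n_{j-1}$ and a finitely supported $P^{(j)}=(1-\epsilon_j)P^{(j-1)}+\epsilon_jQ^{(j)}$ such that, at $n=n_j$,

$$\phi_k>\varphi_n,\qquad P\{T_n>j\}>1-1/j.\tag{14}$$

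There is $\eta_j>0$ such that (14) also holds for $(1-\eta)P^{(j)}+\eta Q$ whenever $\eta\le\eta_j$ and $\|X\|_H$ has $L^\xi(Q)$ norm at most 5. Indeed, with $n_j$ fixed, this perturbation changes the mean and covariance of $v(X)$ by $O(\eta)$. It changes the distribution of the sample by $O(\eta)$ in total variation. For each of the finitely many samples possible under $P^{(j)}$, compactness of the simplex makes $L_n$ lower semicontinuous in the hypothesized mean.

Choose successively $\epsilon_l\le2^{-l}\min\{1,\eta_1,\dots,\eta_{l-1}\}$. Then $P^{(j)}$ converges in total variation. For every $j$, the limit is a perturbation of $P^{(j)}$ of the kind just described. It therefore satisfies Assumption M, and (14) for all $j$. ∎

### A.5. Proof of Theorem 3.

Write $\phi=\dot\phi_k$. Apply (4) to the whole space with $\delta$ a large multiple of $k^{-1/D}$, and add $v(\Theta_0(\nu))$ and the columns of $J$ to $U$. Then $\dim U\le k/2$ for large $k$, and

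$$k\phi/2\le E[\mathrm{dist}(\dot m_1,U)^2]\le Ck^{1-3/D}.$$

Hence $\phi\to0$. Put $\epsilon_n=k^2\phi^{-5/2}n^{-1/2}$, which tends to zero by assumption.

Let $\Delta=v(\Theta_0(\hat\nu))-v(\Theta_0(\nu))-J(\bar z-E[z])$. Assumption N gives $\|J\|=O(\sqrt k)$, $\|\hat J-J\|=O_p(\sqrt kn^{-1/4})$, and $\|\Delta\|=O_p(\sqrt kn^{-3/4})$. Also,

$$m_i=\dot m_i+J(z_i-\bar z)-\Delta,\qquad\hat m_i=\dot m_i-(\hat J-J)(z_i-\bar z)-\Delta.\tag{15}$$

Put $Z_i=(n\dot V_k)^{-1/2}\dot m_i$, with $S$ and $\Lambda$ as in Lemma 1. Then $\Lambda=O(k^2\phi^{-2}/n)=o(1/k)$, so $\|\sum_iZ_iZ_i'-I\|=o_p(k^{-1/2})$. By (15),

$$\frac1n\sum_i\|\dot V_k^{-1/2}(\hat m_i-\dot m_i)\|^2=O_p(k\phi^{-1}n^{-1/2})=o_p(1/k).$$

With $\bar m=n^{-1}\sum_im_i$, it follows that

$$\|\dot V_k^{-1/2}\bar V_k\dot V_k^{-1/2}-I\|=o_p(k^{-1/2}),\qquad\|\sqrt n\,\dot V_k^{-1/2}\bar m-S\|=o_p(k^{-1/2}).$$

In particular $\bar\phi_k/\phi\xrightarrow{p}1$. Let $\gamma^*=\bar V_k^{-1}\bar m$ and $F_n^*=n\bar m'\bar V_k^{-1}\bar m$. Since $\|S\|=O_p(\sqrt k)$,

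$$F_n^*=\|S\|^2+o_p(\sqrt k),\qquad\|\sqrt n\,\dot V_k^{1/2}\gamma^*-S\|=o_p(1).\tag{16}$$

As $E[SS']=I$ and $J$ has a fixed number of columns, both $\|\gamma^*\|$ and $\|J'\gamma^*\|$ are $O_p(\sqrt{k/(n\phi)})$. Hence $\gamma^*\in\Gamma_n$ w.p.a.1, because $\phi\to0$. The fourth moments also give $\max_i|\gamma^{*\prime}m_i|=O_p(k\phi^{-1/2}n^{-1/4})=o_p(1)$.

Define $\mathcal R(\gamma)=\sum_i|\gamma'm_i|^3$. By the Cauchy–Schwarz inequality and (16),

$$\sum_i|\gamma^{*\prime}\dot m_i|^3\le\Big\{\sum_i(\gamma^{*\prime}\dot m_i)^2\Big\}^{1/2}\|\gamma^*\|^2\Big\{\sum_i\|\dot m_i\|^4\Big\}^{1/2}=O_p\Big(\sqrt k\,\frac{k^2}{\phi\sqrt n}\Big)=o_p(\sqrt k).$$

The other two terms of $m_i$ in (15) contribute $O_p((k/\phi)^{3/2}n^{-1/2})=o_p(1)$ and $n|\gamma^{*\prime}\Delta|^3=o_p(1)$. Thus $\mathcal R(\gamma^*)=o_p(\sqrt k)$.

Let $e(\gamma)=n(\gamma-\gamma^*)'\bar V_k(\gamma-\gamma^*)$ and $\varrho(x)=2\log(1+x)-2x+x^2$. Then

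$$G_n(\gamma)=F_n^*-e(\gamma)+\sum_i\varrho(\gamma'm_i),$$

and $\varrho(x)\le|x|^3$ for all $x>-1$. Uniformly over $\gamma\in\Gamma_n$,

$$\mathcal R(\gamma-\gamma^*)\le\|\gamma-\gamma^*\|^3\sum_i\|m_i\|^3\le O_p(k^{3/2})\,\bar\phi_k^{-1}\|\gamma-\gamma^*\|\,e(\gamma)=O_p(\epsilon_n)\,e(\gamma).$$

Since $\mathcal R(\gamma)\le4\mathcal R(\gamma^*)+4\mathcal R(\gamma-\gamma^*)$, we obtain $L_n(\hat\nu)\le F_n^*+4\mathcal R(\gamma^*)$ w.p.a.1. In the other direction, $L_n(\hat\nu)\ge G_n(\gamma^*)\ge F_n^*-\mathcal R(\gamma^*)$ w.p.a.1. The theorem follows from (16) and Lemma 1 (i). ∎

### A.6. Proof of Theorem 4.

In model (3), $\hat m_i=\dot m_i=v(X_i^0)-E[v(X^0)]$ and $m_i=\dot m_i+(z_i-\bar z)\mathbf1$. Write $\phi=\dot\phi_k$ and $\zeta_i=k^{-1}\mathbf1'\dot m_i$. We first show that $T_n(\hat\nu)\xrightarrow{p}\infty$ whenever

$$|\zeta_i|\le C\sqrt{\phi/k}\ \text{ a.s.},\qquad\phi\to0,\qquad k^4\phi^{-5}/n\to\infty.\tag{17}$$

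Under (17), $\bar\phi_k\le k^{-1}\mathbf1'\bar V_k\mathbf1\le C\phi$. Hence $\gamma=x\mathbf1/k$ belongs to $\Gamma_n$ for

$$x=c\min\{1,\ k\phi^{-3/2}n^{-1/2}\}$$

with $c$ small. At this point $\gamma'm_i=x(z_i-\bar z+\zeta_i)$. The third central moment of $z$ is $3/32$, and $\varrho(y)=\frac23y^3+O(y^4)$ near zero. Reducing $c$ if necessary, we have $\sum_i\varrho(\gamma'm_i)\ge nx^3/20$ w.p.a.1. Consequently,

$$G_n(\gamma)=2x\sum_i\zeta_i-x^2\sum_i\zeta_i^2+\sum_i\varrho(\gamma'm_i)\ge\frac{nx^3}{20}-\frac{Cnx^2\phi}k-O_p(1),$$

where we used $2x|\sum_i\zeta_i|\le nx^2\phi/k+k(\sum_i\zeta_i)^2/(n\phi)$. By (17) and $k=o(n)$,

$$\frac{xk}\phi=c\min\Big\{\frac k\phi,\ \frac{k^2}{\phi^{5/2}\sqrt n}\Big\}\to\infty,\qquad\frac{nx^3}k=c^3\min\Big\{\frac nk,\ \frac{k^2}{\phi^{9/2}\sqrt n}\Big\}\to\infty.$$

Thus $L_n(\hat\nu)/k\xrightarrow{p}\infty$, which proves the claim.

*Proof of (i).* Identify directions with angles. Let $b=(\beta+1)/2\ge2$, and put

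$$f(\theta)=3-\sum_{l\ge1}l^{-b}\cos l\theta.$$

A continuous periodic function is a planar support function if $f+f''\ge0$ in the sense of distributions. The sequence $a_0=2$, $a_l=l^{2-b}$ is nonnegative, bounded and convex. Hence $1+\sum_{l\ge1}l^{2-b}\cos l\theta$ is a nonnegative combination of Fejér kernels and a point mass. Therefore $f+f''\ge2-\sum_{l\ge1}l^{-b}>0$.

Define $X^0$ by $s(X^0,\theta)=f(\theta-\vartheta)$, where $\vartheta$ is uniform on the circle. By rotation invariance we may take the directions to be $2\pi j/k$. The matrix $\dot V_k$ is circulant, with eigenvalues

$$\frac k4\sum_{l\ne0,\ l\equiv j\ (\mathrm{mod}\ k)}|l|^{-2b},\qquad j=0,\dots,k-1.$$

Each is at least $k^{1-2b}/4$, and the one for $j=0$ is $O(k^{1-2b})$. So $\phi\asymp k^{-\beta}$. Also,

$$|\zeta_i|=\Big|\sum_{l\ge1}(lk)^{-b}\cos(lk\vartheta_i)\Big|\le Ck^{-b}\le C\sqrt{\phi/k}.$$

The two conclusions now follow from Theorem 3 and from (17), respectively.

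*Proof of (ii).* Take the distribution in Lemma 3 (b) with $\pi_n=1/2$ and $\xi=\infty$, and rescale it. This gives a random set $K$ with $\|K\|_H\le C_1$ and $\mathrm{Var}(v(K))\succeq\varphi_nI$. Let $\zeta=\pm\sqrt{\varphi_n/k}$ with equal probabilities, independently of $K$. For large $n$, define

$$X^0=K\oplus\{C_1+1-k^{-1}\mathbf1'v(K)+\zeta\}\mathbb B.$$

These sets are uniformly bounded. With $\Pi=I-\mathbf1\mathbf1'/k$,

$$\dot V_k=\Pi\,\mathrm{Var}(v(K))\,\Pi+\varphi_n\mathbf1\mathbf1'/k.$$

Hence $\dot\phi_k=\varphi_n$. The $\zeta_i$ are copies of $\zeta$, so (17) holds. ∎
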